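\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\RE{\mathbb{R}}
\newcommand\rd{\mathrm{d}}
\DeclareMathOperator{\Co}{Co}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short stability proof for an observer-based \\ predictor of a SIR model with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Mondi\'e and Casta\~nos showed that the error of their predictor for a SIR
model with input and output delays is locally asymptotically stable if a linear
matrix inequality holds at the three vertices of a polytope containing the
linearized dynamics. We give a short, self-contained proof that needs no
linearization, no polytope and no Lyapunov-Krasovskii theory. It rests on the
integrability of the infected fraction, and it uses the inequality at the first
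vertex only. As a by-product, two explicit inequalities on the gains suffice for
local asymptotic stability.
\end{abstract}

\section{Introduction}

An epidemic has to be managed with old data and slow actions. Infections are
reported days after they occur, and distancing measures need several more days
to take hold. A feedback law designed for the delay-free SIR model, such as the
minimum-time law of~\cite{angulo}, should therefore be fed with a prediction of
the state.

One way of producing the prediction is to run an observer ahead of time and to
correct it with the delayed output~\cite{najafi,lechappe}. The scheme is easy to
implement, but its error obeys a delay equation whose stability has to be
proved. Mondi\'e and Casta\~nos~\cite{mc} constructed such a predictor for the
SIR model. Their main theorem derives local asymptotic stability from three
simultaneous linear matrix inequalities (LMIs). In its proof, the only one we
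know of, the error dynamics are linearized along the epidemic and the resulting
time-varying matrix is enclosed in a polytope. The descriptor method is then
applied to a Lyapunov-Krasovskii functional, with a bound on its derivative
quoted from Fridman's book~\cite{fridman}. The conclusion relies on a stability
theorem for functionals that depend on the derivative of the state.

Our starting point is that the nonlinear term and the time-varying coefficients
of the error dynamics have a common factor: the infected fraction $I$. Since
nobody is infected twice, the integral of $I$ is finite. The error thus obeys a
linear delay equation with \emph{constant} matrices, up to a perturbation with
an integrable gain. Integrating the first LMI along a solution gives an energy
estimate for the linear equation, and a scalar integrating factor disposes of
the perturbation. The other two LMIs are not needed, and neither is a bound on
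the epidemic peak.

The tools are classical. The integrability of $I$ is implicit in the work of
Kermack and McKendrick~\cite{kermack}, and the treatment of integrable
perturbations goes back at least to Bellman~\cite{bellman}. Describing a delay by
inequalities between integrals is the idea of the input-output
approach~\cite{kaolincoln,fridmanshaked} and of integral quadratic
constraints~\cite{megretski,kaorantzer}. Our Lemma~\ref{lem:energy} is an
elementary instance of the finite-horizon form of that method, for which see
Pfifer and Seiler~\cite{pfifer}. That Lyapunov-Krasovskii conditions can be read
in input-output terms is also known~\cite{zhang}. Our contribution is the
reduction of the predictor's stability to one constant-coefficient estimate,
with the shorter proof and the weaker hypothesis that result.

Section~\ref{sec:problem} recalls the predictor and the theorem of~\cite{mc}.
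The whole proof is in Section~\ref{sec:stability}. Two by-products follow:
explicit gains in Section~\ref{sec:tune}, where we revisit the case study
of~\cite{mc}, and a local exponential bound under small measurement errors in
Section~\ref{sec:noise}.

\paragraph{Notation.}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The
relations $W>0$ and $W\ge0$ say that $W$ is symmetric and positive definite or
semidefinite, and then $|x|_W=(x^\top Wx)^{1/2}$. Delays $\eta(\tau)$ are
measurable, with values in $[0,\bar\eta]$ for a fixed $\bar\eta>0$. Initial
functions $\varphi:[-\bar\eta,0]\to\RE^2$ are piecewise continuous, with
supremum norm $\|\varphi\|_{\bar\eta}$. Solutions are locally absolutely
continuous for $\tau\ge0$, and relations between derivatives hold almost
everywhere.

\section{Problem statement} \label{sec:problem}

The susceptible and infected fractions $S,I>0$, with $S+I\le1$, obey
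\begin{equation} \label{eq:sir}
 \frac{\rd S}{\rd t}=-\beta(t-h_1)SI \;, \qquad
 \frac{\rd I}{\rd t}=\big(\beta(t-h_1)S-\gamma\big)I \;.
\end{equation}
Here $\gamma>0$, and the control $\beta$ is any measurable function with
$0<\beta_{\min}\le\beta\le\beta_{\max}$. We write $R_0=\beta_{\max}/\gamma$. The
measurement at time $t$ is $I(t-h_2)$, and the total delay is $h=h_1+h_2$. The
predictor of~\cite{mc}, with gain $\alpha=(\alpha_1,\alpha_2)^\top$, is
\begin{displaymath}
 \frac{\rd \hat S}{\rd t}=-\beta(t)\big(\hat S\hat I-\alpha_2\ell\big) \;, \qquad
 \frac{\rd \hat I}{\rd t}=\big(\beta(t)(\hat S+\alpha_1\ell)-\gamma\big)\hat I \;,
\end{displaymath}
where $\ell(t)=\ln\big(I(t-h_2)/\hat I(t-h)\big)$. Regard the errors
\begin{displaymath}
 \varepsilon_1=\ln\frac{I(t)}{\hat I(t-h_1)} \;, \qquad
 \varepsilon_2=S(t)-\hat S(t-h_1) \;,
\end{displaymath}
as well as $S$ and $I$, as functions of $\tau=\int_0^t\beta(s-h_1)\,\rd s$.
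Differentiation with respect to $\tau$ gives
\begin{equation} \label{eq:error}
 \dot\varepsilon(\tau)=C_1\varepsilon(\tau)+B_1\varepsilon(\tau-\eta(\tau))
  +\begin{pmatrix}0\\ \psi\end{pmatrix} \;, \qquad
 \psi=\big((S-\varepsilon_2)e^{-\varepsilon_1}-S\big)I \;,
\end{equation}
with
\begin{displaymath}
 C_1=\begin{pmatrix}0&1\\0&0\end{pmatrix} \;, \quad
 B_1=\begin{pmatrix}-\alpha_1&0\\-\alpha_2&0\end{pmatrix} \;, \quad
 \eta(\tau)=\int_{t-h}^t\beta(s-h_1)\,\rd s \;.
\end{displaymath}
We fix any positive $\bar\eta\ge\beta_{\max}h$.

In~\cite{mc}, the term $\psi$ is split into a linear part and a remainder, so
that~\eqref{eq:error} reads
\begin{equation} \label{eq:polytopic}
 \dot\varepsilon(\tau)=B_0(\tau)\varepsilon(\tau)+B_1\varepsilon(\tau-\eta(\tau))
  +H(\tau,\varepsilon(\tau))\varepsilon(\tau)
\end{equation}
with $B_0=\left(\begin{smallmatrix}0&1\\-SI&-I\end{smallmatrix}\right)$ and
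$H=\mathcal O(\|\varepsilon\|)$. A bound $I\le\bar I$ is assumed there, which
places $B_0$ in the convex hull $\Co\{C_1,C_2,C_3\}$, where
\begin{displaymath}
 C_2=\begin{pmatrix}0&1\\0&-\bar I\end{pmatrix} \;, \quad
 C_3=\begin{pmatrix}0&1\\-\bar I&-\bar I\end{pmatrix} \;.
\end{displaymath}
Given $2\times2$ matrices
\begin{equation} \label{eq:variables}
 P>0 \;, \quad R\ge0 \;, \quad \Sigma\ge0 \;, \quad P_2 \;, \quad P_3
\end{equation}
(our $\Sigma$ is called $S$ in~\cite{mc}), define the symmetric matrix
\begin{multline*}
 Q(C)= \\
 \begin{pmatrix}
  C^\top P_2+P_2^\top C+\Sigma-R & P-P_2^\top+C^\top P_3 & 0 & P_2^\top B_1+R\\
  \star & -P_3-P_3^\top+\bar\eta^2R & 0 & P_3^\top B_1\\
  \star & \star & -\Sigma-R & R\\
  \star & \star & \star & -2R
 \end{pmatrix} \;.
\end{multline*}
The statement to be proved is~\cite[Theorem~1]{mc}: \emph{if some
matrices~\eqref{eq:variables} satisfy $Q(C_i)<0$ for $i=1,2,3$, then the zero
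solution of the error dynamics is asymptotically stable.}

\section{Stability of the predictor} \label{sec:stability}

Let $E=(x,v,z,y)$ be a column of four vectors of $\RE^2$. Multiplying out,
\begin{equation} \label{eq:form}
\begin{aligned}
 E^\top Q(C)E={}&2x^\top Pv-2(P_2x+P_3v)^\top(v-Cx-B_1y)\\
 &+\Big[\,|x|_\Sigma^2-|z|_\Sigma^2\,\Big]
  +\Big[\,\bar\eta^2|v|_R^2-|x-y|_R^2-|y-z|_R^2\,\Big] \;.
\end{aligned}
\end{equation}
We will integrate this identity with
\begin{displaymath}
 E(\tau)=(x,v,z,y)=\big(\varepsilon(\tau),\,\dot\varepsilon(\tau),\,
  \varepsilon(\tau-\bar\eta),\,\varepsilon(\tau-\eta(\tau))\big) \;.
\end{displaymath}

\begin{lemma} \label{lem:energy}
 Suppose that $Q(C)<0$ for some matrices~\eqref{eq:variables}. There is a
 constant $K\ge1$ such that, for every delay $\eta$, initial function $\varphi$
 and square-integrable input $u$ on an interval $[0,T]$, the solution of
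 \begin{equation} \label{eq:linear}
  \dot\varepsilon(\tau)=C\varepsilon(\tau)+B_1\varepsilon(\tau-\eta(\tau))+u(\tau)
 \end{equation}
 satisfies
 \begin{equation} \label{eq:energy}
  \|\varepsilon(T)\|^2+\int_0^T\|E\|^2\rd\tau
   \le K\|\varphi\|_{\bar\eta}^2+K\int_0^T\|u\|^2\rd\tau \;.
 \end{equation}
\end{lemma}

\begin{proof}
 We may assume that $\varphi=0$. Indeed, continue $\varphi$ to $\tau>0$ as
 $e^{-\tau}\varphi(0)$ and subtract it from $\varepsilon$. This changes $E(\tau)$
 and $u(\tau)$ by at most a constant times $e^{-\tau}\|\varphi\|_{\bar\eta}$,
 which affects only the value of $K$.

 If a nonnegative function vanishes for $\tau<0$, a constant delay cannot
 increase its integral over $[0,T]$. Hence the first bracket in~\eqref{eq:form}
 has a nonnegative integral. So does the second, because the triangle and
 Cauchy-Schwarz inequalities give
 \begin{displaymath}
  \big(|x-y|_R+|y-z|_R\big)^2
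   \le\Big(\int_0^{\bar\eta}|\dot\varepsilon(\tau-s)|_R\,\rd s\Big)^2
   \le\bar\eta\int_0^{\bar\eta}|\dot\varepsilon(\tau-s)|_R^2\,\rd s \;.
 \end{displaymath}
 Choose $\delta>0$ such that $E^\top Q(C)E\le-2\delta\|E\|^2$ for all $E$. As
 $v-Cx-B_1y=u$, the integral of~\eqref{eq:form} yields
 \begin{align*}
  |\varepsilon(T)|_P^2+2\delta\int_0^T\|E\|^2\rd\tau
   &\le2\int_0^T(P_2x+P_3v)^\top u\,\rd\tau\\
   &\le\delta\int_0^T\|E\|^2\rd\tau
    +\frac{\|P_2\|^2+\|P_3\|^2}{\delta}\int_0^T\|u\|^2\rd\tau \;.
 \end{align*}
 Since $P>0$, this implies~\eqref{eq:energy}.
\end{proof}

The next theorem contains that of~\cite{mc}.

\begin{theorem} \label{thm:main}
 Suppose that $Q(C_1)<0$ for some matrices~\eqref{eq:variables}. Then the zero
 solution of~\eqref{eq:error} is asymptotically stable. More precisely, there is
 a constant $M\ge1$, the same for all controls and all trajectories
 of~\eqref{eq:sir}, such that $\|\varphi\|_{\bar\eta}<1/M$ implies
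 \begin{displaymath}
  \sup_{\tau\ge0}\|\varepsilon(\tau)\|\le M\|\varphi\|_{\bar\eta}
  \quad\text{and}\quad \lim_{\tau\to\infty}\varepsilon(\tau)=0 \;.
 \end{displaymath}
\end{theorem}

\begin{proof}
 From $\rd(S+I)/\rd t=-\gamma I$ we get
 $\int_0^\infty I\,\rd\tau\le\beta_{\max}\int_0^\infty I\,\rd t\le R_0$. For
 $\|\varepsilon\|\le1$ we have\footnote{The entry $G_{21}$ of the remainder is
 printed in~\cite[eq.~(13)]{mc} with a sign opposite to the one that $\psi$
 requires. Keeping the printed sign replaces $e^{-\varepsilon_1}-1$ by
 $1-e^{-\varepsilon_1}-2\varepsilon_1$, and the bound remains true.}
 \begin{displaymath}
  |\psi|=I\,\big|S(e^{-\varepsilon_1}-1)-\varepsilon_2e^{-\varepsilon_1}\big|
   \le I\,\big(2|\varepsilon_1|+3|\varepsilon_2|\big) \;,
 \end{displaymath}
 so $\psi^2\le13I\|\varepsilon\|^2$ because $I\le1$.

 Apply the lemma with $C=C_1$ and $u=(0,\psi)^\top$, and let $F(T)$ be the
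 right-hand side of~\eqref{eq:energy}. As long as $\|\varepsilon\|\le1$, we have
 $\dot F=K\psi^2\le13KIF$, and therefore
 \begin{equation} \label{eq:final}
  \|\varepsilon(T)\|^2+\int_0^T\|E\|^2\rd\tau\le F(T)
   \le M^2\|\varphi\|_{\bar\eta}^2 \;, \qquad M^2=Ke^{13KR_0} \;.
 \end{equation}
 If $M\|\varphi\|_{\bar\eta}<1$, then $\|\varepsilon\|$ can never reach $1$. The
 solution thus exists for all times and~\eqref{eq:final} holds for every $T$.
 Finally, $\|\varepsilon\|^2$ and its derivative are both integrable on
 $[0,\infty)$, being bounded in modulus by $\|E\|^2$. Hence
 $\varepsilon(\tau)\to0$.
\end{proof}

Two steps of the earlier proof survive here. The identity~\eqref{eq:form} is the
descriptor computation read backwards, and the Cauchy-Schwarz inequality does the
work of Jensen's. The two brackets correspond to the integral terms of the
functional in~\cite{mc}, but we only need the signs of their integrals. There is
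then no functional to differentiate and no stability theorem to invoke. The
expansion of $\psi$, the polytope and the cubic remainder are all replaced by the
inequality $\dot F\le13KIF$.

One may also read the theorem of~\cite{mc} as a statement about the polytopic
model~\eqref{eq:polytopic}, with $B_0$ and $H$ no longer tied to an epidemic.
This version follows just as quickly.

\begin{prop} \label{prop:polytopic}
 Suppose that some matrices~\eqref{eq:variables} satisfy $Q(C_i)<0$ for
 $i=1,2,3$. Let $B_0$ be measurable with values in $\Co\{C_1,C_2,C_3\}$. Let $H$
 be measurable in $\tau$ and continuous in $\varepsilon$, with
 $H(\tau,\varepsilon)\to0$ uniformly in $\tau$ as $\varepsilon\to0$. Then the
 zero solution of~\eqref{eq:polytopic} is asymptotically stable.
\end{prop}

\begin{proof}
 The proof of Lemma~\ref{lem:energy} uses only a bound on $\|C\|$ and the number
 $\delta$. Since $Q$ is affine in $C$, one $\delta$ serves the whole polytope,
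 so~\eqref{eq:energy} holds with $C=B_0(\tau)$ and $u=H\varepsilon$. As long as
 $\varepsilon$ stays in a ball about the origin on which $K\|H\|^2\le1/2$, the
 last integral in~\eqref{eq:energy} can be absorbed on the left. The left-hand
 side of~\eqref{eq:final} is then at most $2K\|\varphi\|_{\bar\eta}^2$, and we
 finish as before.
\end{proof}

\section{Tuning the predictor gains} \label{sec:tune}

With a single vertex left, the LMI can be solved by hand for a range of gains.

\begin{prop} \label{prop:tune}
 The hypothesis of Theorem~\ref{thm:main} holds if $\alpha_1,\alpha_2>0$ and
 \begin{equation} \label{eq:gains}
  \bar\eta\alpha_1<1 \;, \qquad \bar\eta^2\alpha_2^2+2\alpha_2<\alpha_1^2 \;.
 \end{equation}
\end{prop}

\begin{proof}
 Put $m=\alpha_1/\alpha_2$ and $p=m^2-1/\alpha_2$. For $\rho>0$, take
 \begin{displaymath}
  P=P_2=\begin{pmatrix}m&-p\\-p&m(p-\bar\eta^2)\end{pmatrix} \;, \quad
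  R=\diag(1,\rho) \;, \quad P_3=\bar\eta^2R \;, \quad \Sigma=0 \;.
 \end{displaymath}
 Then $P>0$, since $m>0$ and
 $\alpha_2^2\det P=\alpha_1^2/\alpha_2-1-\bar\eta^2\alpha_1^2>0$. With
 $f=C_1x+B_1y$, the identity~\eqref{eq:form} becomes
 \begin{displaymath}
  E^\top Q(C_1)E=2x^\top Pf+\bar\eta^2|f|_R^2-|x-y|_R^2
   -\bar\eta^2|v-f|_R^2-|y-z|_R^2 \;.
 \end{displaymath}
 The first three terms on the right add up to
 \begin{multline*}
  -(x_1-mx_2)^2-\frac{\alpha_1^2-2\alpha_2-\bar\eta^2\alpha_2^2}{\alpha_2^2}\,x_2^2\\
  -\big(1-\bar\eta^2\alpha_1^2-\rho\bar\eta^2\alpha_2^2\big)y_1^2-\rho(x_2-y_2)^2 \;.
 \end{multline*}
 For small $\rho$ this is negative definite in $(x,y)$, and so $Q(C_1)<0$.
\end{proof}

The Mexico City case study of~\cite{mc} has $\beta_{\max}h=17/7$ and uses
$\alpha=(0.115,\,0.005)^\top$, $\bar\eta=5$ and $\bar I=0.03$. The
conditions~\eqref{eq:gains} read $0.575<1$ and $0.010625<0.013225$. The error
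dynamics are therefore locally asymptotically stable, whatever the height of the
epidemic peak.

Dropping two vertices matters in this example: the three LMIs have no common
solution for any $\bar\eta\ge17/7$. To see it, suppose that $Q(C_i)<0$, that
$x\ne0$, and that $v=C_ix+B_1(x+sv)$ for a scalar $s$ with $2s^2\le\bar\eta^2$.
Taking $z=x$ and $y=x+sv$ in~\eqref{eq:form} gives
\begin{displaymath}
 2x^\top Pv<(2s^2-\bar\eta^2)|v|_R^2\le0 \;.
\end{displaymath}
With $\xi=(-11,\,1)^\top$ and $\zeta=(1.92,\,0.34)^\top$, both
\begin{displaymath}
 (i,x,v,s)=\Big(3,\,\xi,\,\zeta,\,\frac{25}{16}\Big) \quad\text{and}\quad
 (i,x,v,s)=\Big(1,\,\zeta,\,-\frac{\xi}{100},\,\frac{8}{11}\Big)
\end{displaymath}
are admissible; the values of $y_1$ are $-8$ and $2$. They force
$\xi^\top P\zeta$ to be both negative and positive. Thus the numerical matrices
reported in the October 2020 version of~\cite{mc} do not solve the three LMIs,
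although the stability asserted there is correct, by Theorem~\ref{thm:main}.

\section{On the effect of measurement errors} \label{sec:noise}

As observed in~\cite{mc}, a multiplicative error in the measurement adds a term
$-\alpha d(\tau)$ to~\eqref{eq:error}, where $d$ is the delayed logarithm of the
error factor. Assume that $d$ is measurable and $|d|\le\bar d$. In~\cite{mc} the
functional is used again at this point to obtain an ultimate bound.
Lemma~\ref{lem:energy} serves the same purpose and also gives a decay rate.

\begin{prop} \label{prop:noise}
 Under the hypothesis of Theorem~\ref{thm:main}, there are $\lambda,N>0$ such
 that, for $\|\varphi\|_{\bar\eta}$ and $\bar d$ small enough, the perturbed
 error satisfies
 $\|\varepsilon(\tau)\|\le N\big(e^{-\lambda\tau}\|\varphi\|_{\bar\eta}+\bar d\,\big)$
 for all $\tau\ge0$.
\end{prop}

\begin{proof}
 Let $u=(0,\psi)^\top-\alpha d$. The function $w=e^{\lambda\tau}\varepsilon$
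 solves~\eqref{eq:linear} with $C=C_1$ and input $e^{\lambda\tau}u+r$, where
 $r=\lambda w+(e^{\lambda\eta}-1)B_1w(\tau-\eta)$. Form $E$ from $w$, and fix
 $\lambda>0$ so small that $2K\|r\|^2\le\|E\|^2$. By~\eqref{eq:energy},
 \begin{displaymath}
  \|w(T)\|^2\le F(T):=K\|\varphi\|_{\bar\eta}^2
   +2K\int_0^Te^{2\lambda\tau}\|u\|^2\rd\tau \;.
 \end{displaymath}
 As long as $\|\varepsilon\|\le1$, we have
 $\dot F\le52KIF+4K\|\alpha\|^2\bar d^{\,2}e^{2\lambda T}$, whence
 \begin{displaymath}
  \|\varepsilon(T)\|^2\le Ke^{52KR_0}\Big(e^{-2\lambda T}\|\varphi\|_{\bar\eta}^2
   +\frac{2\|\alpha\|^2}{\lambda}\,\bar d^{\,2}\Big) \;.
 \end{displaymath}
 For small data the right-hand side stays below $1$, so the estimate holds for
 all $T$.
\end{proof}

\section{Conclusions}

The stability theorem of Mondi\'e and Casta\~nos follows from one integration of
their first LMI and from the bound $\int_0^\infty I\,\rd\tau\le R_0$. The result
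is local, as theirs is, and we have made no attempt to optimize the radius $1/M$.
It is uniform over the admissible controls, so it also covers those generated by
feeding back the prediction.

The reduction to a single vertex depends on the epidemic dying out. With births
or waning immunity, $I$ need not be integrable, and a polytopic hypothesis like
that of Proposition~\ref{prop:polytopic} again has a role to play.

\end{document}
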